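\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\D{\mathcal D}
\def\u{\mathbf u}
\def\x{\mathbf x}
\def\J{\mathbf J}
\def\tH{\widetilde H}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Prediction Horizon for Hamiltonian Systems Reconstructed from Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for how long the motion of an unknown, nearly integrable Hamiltonian system with $d$ degrees of freedom can be predicted from $K$ noisy samples of its vector field. For a random initial state, the minimax horizon is $K^{(2s-d-1)/(4s+4d-6)}$ for Hamiltonians of class $C^s$, $s>3d$, and $K^{1/2}(\log K)^{1-3d/2}$ for analytic Hamiltonians. Both rates are exact up to constant factors. The structure-preserving least squares method of Wu, Qin and Xiu attains them, without knowledge of the action-angle variables, when its polynomial degree is properly chosen. By contrast, one unknown nonconservative parameter already limits every method to the horizon $K^{1/4}$.
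\end{abstract}

\noindent\textbf{Key words.} data-driven discovery, Hamiltonian systems, structure-preserving method, long-time prediction, minimax rate, small divisors

\section{Introduction}

Governing equations are now routinely estimated from data, for example by sparse regression \cite{BPK} or by polynomial approximation \cite{WX}. The theory of such methods is mostly concerned with the error in the recovered vector field, for which minimax rates are known in several observation models \cite{Stone,Sch,SS,Hen}. A recovered equation, however, is usually wanted for prediction, and a small error in the vector field does not by itself say how long a prediction remains valid.

For Hamiltonian systems one can fit the Hamiltonian in place of the vector field. Wu, Qin and Xiu \cite{WQX} did so by least squares in a space of polynomial gradients; see \cite{GDY,BDMK} for neural networks. Their experiments show that the reconstructed system keeps the phase of the true solution much longer than an unstructured fit. Their analysis bounds the mean square error of the Hamiltonian for noiseless data, and covers neither random noise nor trajectories. Convergence rates with noise were later obtained for kernel methods \cite{HOY,HMOV}, with error bounds for the flow on fixed time intervals in \cite{HOY}. Chen, Matsubara and Yaguchi \cite{CMY} showed that invariant tori persist in a learned system with high probability. The work closest to ours is that of Chen and Tao \cite{CT}. They proved linear error growth for a learned symplectic map of an integrable system, in analogy with the theory of symplectic integrators \cite[Chapter X]{HLW}. They assume that the learning error is small on a fixed complex neighborhood, and do not relate it to the amount of data. To our knowledge, the best horizon obtainable from a given amount of data has not been determined.

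In this paper, we determine it for nearly integrable systems. With $d$ degrees of freedom and $K$ noisy samples, it is of exact order
\[
K^{\frac{2s-d-1}{4s+4d-6}}\quad\text{for $C^s$ Hamiltonians, $s>3d$,}\qquad
\frac{\sqrt K}{(\log K)^{(3d-2)/2}}\quad\text{for analytic Hamiltonians.}
\]
The method of \cite{WQX} reaches this horizon, and no predictor, structure-preserving or not, exceeds it by more than a constant factor. The horizon is not the reciprocal of the error in the vector field. In the $C^s$ classes it is polynomially longer than that when $d=1$, and polynomially shorter when $d\ge2$, where small divisors set the rate. The proofs combine a KAM iteration with sharp estimates for the sensitivity of the frequency of a typical orbit to the Hamiltonian.

\section{Preliminaries}

This section describes the systems, the data, and the facts about polynomials that we use.

\subsection{Hamiltonian Systems}

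Let $D\subset\R^{2d}$ be an open rectangular box, and consider
\begin{equation}\label{eq:ham}
\frac{d\u}{dt}=\J^{-1}\nabla H(\u),\qquad \u(0)=\u_0,
\end{equation}
where $\J$ is the canonical symplectic matrix. The unknown $H$ will be close to a reference Hamiltonian $H_0$, which is real analytic near $\overline D$ and integrable in a part of $D$. More precisely, let $\T^d=(\R/2\pi\mathbb Z)^d$, and let $B\subset B''\subset B'$ be concentric closed balls in $\R^d$ with different radii. We assume that there is a real analytic symplectic embedding $\Xi$ of a neighborhood of $\T^d\times B'$ into $D$ such that
\begin{equation}\label{eq:twist}
H_0(\Xi(\theta,I))=h_0(I),\qquad |\nabla h_0(I)-\nabla h_0(I')|\ge c|I-I'|\quad (I,I'\in B').
\end{equation}
The inequality is Kolmogorov's nondegeneracy condition. In these variables the equations of a Hamiltonian $F$ read $\dot\theta=\nabla_IF$, $\dot I=-\nabla_\theta F$. We put
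\[
U=\Xi(\T^d\times B),\qquad U'=\Xi(\T^d\times B'),\qquad c_0=\frac{1}{4\,\mathrm{Lip}(\Xi^{-1}|_{U'})}.
\]

\subsection{Data and Problem Setup}

The data are $K$ pairs
\begin{equation}\label{eq:data}
\{\x_i,\dot\x_i\},\qquad \dot\x_i=\J^{-1}\nabla H(\x_i)+\boldsymbol\tau_i,\qquad i=1,\dots,K.
\end{equation}
The states $\x_i$ are uniform on $D$, the errors $\boldsymbol\tau_i$ have law $N(0,\sigma^2\mathbf I)$ with $\sigma>0$ fixed, and all are independent. This is the direct data model of \cite{WQX,HOY} with exact states.

The initial state $\u_0$ is uniform on $U$ and independent of the data. A \emph{predictor} is any measurable rule that produces a curve $\widehat\u(t)$ from the data and $\u_0$. It need not come from a differential equation. Probabilities refer to the data and $\u_0$ together.

\subsection{Polynomial Approximation}

Let $\P_n$ be the space of polynomials of total degree at most $n$ on $\R^{2d}$. Norms with no domain indicated are taken on $D$, with the uniform probability measure. We use three classical facts.

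First, for each $t_0$ there are linear operators $\pi_n$ with values in $\P_n$ such that
\begin{equation}\label{eq:jackson}
\|w-\pi_nw\|_{W^{l,q}}\le Cn^{l-t}\|w\|_{W^{t,q}},\qquad q\in\{2,\infty\},
\end{equation}
for all integers $0\le l\le t\le t_0$ and large $n$; see, e.g., \cite{Mel}. By mollifying at scale $1/n$, one deduces that $w\in C^s(\overline D)$ has an approximation in $\P_n$ with error $O(n^{l-s}\|w\|_{C^s})$ in $W^{l,\infty}$, $l=0,1$.

Second, if $w$ is holomorphic and bounded by $1$ on a complex neighborhood of $\overline D$, then its Chebyshev truncation in $\P_n$ has error $O(e^{-cn})$ on a smaller complex neighborhood.

Third, every $p\in\P_n$ satisfies $\|p\|_{L^\infty}\le(n+1)^{2d}\|p\|_{L^2}$. It also satisfies, in each variable after rescaling, the Bernstein--Walsh inequality $|p(w)|\le|w+\sqrt{w^2-1}|^n\|p\|_{L^\infty(-1,1)}$.

\begin{lemma}\label{lem:star}
Fix $\Lambda>0$. For $p\in\P_n$ let $p^*(\x)=\sup\{|p(\mathbf w)|:\mathbf w\in\mathbb C^{2d},\ |\mathbf w-\x|\le\Lambda/n\}$. Then $\|p^*\|_{L^q(U')}\le C\|p\|_{L^q}$ for $q=2,\infty$.
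\end{lemma}

\begin{proof}
The set $U'$ is compact in $D$, so the case $q=\infty$ follows from the Bernstein--Walsh inequality. In one variable, the orthogonality of the derivatives of the Legendre polynomials gives $\int_{-1}^1(1-x^2)^l|p^{(l)}|^2\le(n+1)^{2l}\int_{-1}^1|p|^2$. Hence $\|\partial^\alpha p\|_{L^2(U')}\le C(Cn)^{|\alpha|}\|p\|_{L^2}$ for all $\alpha$. Now use $p^*\le\sum_\alpha(\Lambda/n)^{|\alpha|}|\partial^\alpha p|/\alpha!$.
\end{proof}

\section{The Main Results}

\subsection{Algorithm}

The method of \cite{WQX} computes
\begin{equation}\label{eq:ls}
\tH\in\operatorname*{argmin}_{p\in\P_n}\ \sum_{i=1}^K|\J\dot\x_i-\nabla p(\x_i)|^2 .
\end{equation}
Its prediction $\widetilde\u(t)$ is the solution of \eqref{eq:ham} with $\tH$ in place of $H$. It works in the original coordinates and makes no use of $H_0$ or $\Xi$. Its only parameter is the degree $n$.

\subsection{Analysis}

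\subsubsection{Assumptions}

We consider two classes $\mathcal H_\varepsilon$ of Hamiltonians, each with its own degree.
\begin{itemize}
\item[(S)] \emph{Finite smoothness.} A real number $s>3d$ is fixed, and $\|H-H_0\|_{C^s(\overline D)}\le\varepsilon$. We take $n=\lceil K^{1/(2s+2d-3)}\rceil$.
\item[(A)] \emph{Analyticity.} The function $H-H_0$ is holomorphic and bounded by $\varepsilon$ on a fixed bounded complex neighborhood of $\overline D$. We take $n=\lceil C_*\log K\rceil$, where $C_*$ is any sufficiently large constant.
\end{itemize}
In both cases we set
\begin{equation}\label{eq:TK}
T_K=\sqrt K\,n^{1-3d/2}.
\end{equation}
In case (S), $T_K\asymp n^{s-(d+1)/2}$. Throughout, the constants $c,C$ and the thresholds for $K$ may depend on $D$, $H_0$, $\Xi$, the balls, $\sigma$, the class and the probability level $\eta$. They do not depend on $K$ or on $H\in\mathcal H_\varepsilon$.

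\subsubsection{Stability}

Let $\Pi H\in\P_n$ minimize $\|\nabla(H-p)\|_{L^2}$. We fix the additive constants so that $\Pi H$ and $\tH$ have the same mean as $H$, and put $e=\tH-\Pi H$.

\begin{lemma}\label{lem:ls}
We have $\|H-\Pi H\|_{L^2}\le CK^{-1/2}n^{d-3/2}$. Moreover, there is an event $\mathcal E$, determined by the $\x_i$ and with $\Prob(\mathcal E)\to1$ as $K\to\infty$, such that
\begin{equation}\label{eq:var}
\E\big(|\ell(e)|^2\,1_{\mathcal E}\big)\le\frac CK\sup_{p\in\P_n,\ \|\nabla p\|_{L^2}=1}|\ell(p)|^2,\qquad
\E\big(\|e\|_{L^2}^2\,1_{\mathcal E}\big)\le\frac{Cn^{2d-2}\log n}{K}
\end{equation}
for every linear functional $\ell$ on $\P_n$ that vanishes on constants.
\end{lemma}

\begin{proof}
Put $w=H-\Pi H$. Then $\|\nabla w\|_{L^2}$ is $O(n^{1-s})$ in case (S) and $O(1/K)$ in case (A). Solve the Neumann problem $-\Delta\psi=w$ by cosine series, so that $\|\psi\|_{W^{2,2}}\le C\|w\|_{L^2}$. By orthogonality and \eqref{eq:jackson},
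\[
\|w\|_{L^2}^2=(\nabla w,\nabla(\psi-\pi_n\psi))_{L^2}\le Cn^{-1}\|\nabla w\|_{L^2}\|w\|_{L^2}.
\]
This Aubin--Nitsche argument proves the first claim.

Let $\phi_1,\dots,\phi_N$ be a basis of the mean-zero polynomials in $\P_n$ with orthonormal gradients. Then $N\le Cn^{2d}$ and $\mathscr K:=\sup_D\sum_l|\nabla\phi_l|^2\le2d(n+1)^{4d}$. Let $\mathbf A$ be the matrix with entries $K^{-1}\sum_i\nabla\phi_l(\x_i)\cdot\nabla\phi_{l'}(\x_i)$, and let $\mathcal E=\{\|\mathbf A-\mathbf I\|\le1/2\}$. By \cite[Lemma 3.2]{WQX}, which extends \cite{CDL}, the complement of $\mathcal E$ has probability at most $2N\exp(-cK/\mathscr K)$. This tends to zero.

On $\mathcal E$ the coefficient vector of $e$ is $\mathbf c=\mathbf A^{-1}(\mathbf y+\mathbf y')$, where
\[
y_l=\frac1K\sum_i\nabla w(\x_i)\cdot\nabla\phi_l(\x_i),\qquad y_l'=\frac1K\sum_i\J\boldsymbol\tau_i\cdot\nabla\phi_l(\x_i).
\]
The terms of $y_l$ are independent and centered. Hence $\E|\mathbf y|^2\le\mathscr K\|\nabla w\|_{L^2}^2/K\le C/K$, where in case (S) we use $s\ge2d+1$. Given the $\x_i$, the vector $\mathbf A^{-1}\mathbf y'$ is centered with covariance $\sigma^2\mathbf A^{-1}/K$. Therefore $\E(\mathbf c\mathbf c^\top1_{\mathcal E})\preceq(C/K)\mathbf I$. This gives the first bound in \eqref{eq:var}, and also $\E(\|e\|_{L^2}^21_{\mathcal E})\le(C/K)\sum_l\|\phi_l\|_{L^2}^2$.

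We may choose the $\phi_l$ orthogonal in $L^2$ as well, with decreasing norms. By the min-max principle, $\|\phi_l\|_{L^2}^{-2}$ is at least the $l$-th positive Neumann eigenvalue of $D$, which is at least $cl^{1/d}$. Summation over $l\le N$ gives the second bound.
\end{proof}

\subsubsection{Error bound}

\begin{theorem}\label{thm:upper}
Assume \textup{(S)} or \textup{(A)}, and let $0<\eta<1$. There are $\varepsilon_0,C>0$ such that for $\varepsilon\le\varepsilon_0$, all large $K$ and every $H\in\mathcal H_\varepsilon$, with probability at least $1-\eta$,
\[
|\widetilde\u(t)-\u(t)|\le C\Big(\frac t{T_K}+T_K^{-1/4}\Big)\qquad\text{for all }0\le t\le T_K .
\]
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{app:upper}.
\end{proof}

The number $\varepsilon_0$ does not depend on $K$. The theorem thus applies to a fixed nonintegrable system as the amount of data grows. It uses only that the noise is independent and centered, with covariance at most $\sigma^2\mathbf I$.

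\subsubsection{Optimality}

The lower bound holds even for predictors that know $H_0$, $\Xi$, $\sigma$ and the class.

\begin{theorem}\label{thm:lower}
Assume \textup{(S)} or \textup{(A)}, and let $\varepsilon>0$ and $0<\eta<1$. There is $c>0$ such that the following holds for all large $K$. For every $T\ge T_K^{3/4}$ and every predictor there is $H\in\mathcal H_\varepsilon$ for which, with probability at least $1-\eta$,
\[
\sup_{0\le t\le T}|\widehat\u(t)-\u(t)|\ge\min\Big\{c_0,\ \frac{cT}{T_K}\Big\}.
\]
The supremum is over the times at which $\u(t)$ is defined.
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{app:lower}.
\end{proof}

The two theorems show that the minimax error on $[0,T]$ is of order $T/T_K$ for $T_K^{3/4}\le T\le T_K$. Taking $T$ to be a small or a large multiple of $T_K$ gives the result announced in the introduction.

\begin{corollary}
Fix $0<\delta<c_0$, $0<\eta<1/2$ and $0<\varepsilon\le\varepsilon_0$. Let $T_K^*$ be the supremum of those $T$ for which some predictor has error at most $\delta$ on $[0,T]$, with probability at least $1-\eta$, for every $H\in\mathcal H_\varepsilon$. Then
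\[
T_K^*\asymp K^{\frac{2s-d-1}{4s+4d-6}}\ \text{ in case \textup{(S)}},\qquad
T_K^*\asymp\frac{\sqrt K}{(\log K)^{(3d-2)/2}}\ \text{ in case \textup{(A)}},
\]
and the method \eqref{eq:ls} attains this order.
\end{corollary}

\begin{remark}
In case (S), the classical mean square rate \cite{Stone} for a $C^{s-1}$ field on $\R^{2d}$ is $\rho_K=K^{-(s-1)/(2s+2d-2)}$, and it corresponds to the degree $K^{1/(2s+2d-2)}$. We have $T_K\rho_K\to\infty$ for $d=1$ and $T_K\rho_K\to0$ for $d\ge2$. Our degree is larger, as is common when a regression estimate is inserted into a functional \cite{GM}.
\end{remark}

\begin{remark}
The exponent has a heuristic explanation. Cut phase space into flow tubes of unit length and width $1/n$. A change of $H$ by $n^{-s}$ in one tube is undetectable if $Kn^{2-2s}n^{1-2d}\lesssim1$, which gives our $n$. An orbit crosses about $n^{d-1}$ tubes before it returns to the first one, and each crossing changes its action by about $n^{1-s}$. With random signs, the changes add up to a frequency error $n^{(d-1)/2}n^{1-s}\asymp1/T_K$.
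\end{remark}

We finally show what is lost if the system is not known to be Hamiltonian. The mechanism is the quadratic phase drift familiar from nonsymplectic integrators \cite{HLW}. Let $Z$ be a smooth vector field on $\overline D$ that equals $\partial/\partial I_1$ on $U'$.

\begin{proposition}\label{prop:drift}
Let the data and $\u(t)$ be generated by the field $\J^{-1}\nabla H_0+\lambda Z$, where only $\lambda$ is unknown. There are $c,C>0$ such that for large $K$ and every predictor, one of the values $\lambda\in\{0,cK^{-1/2}\}$ makes the error exceed $c_0$ before time $CK^{1/4}$ with probability at least $1/3$.
\end{proposition}

\begin{proof}
The two laws of the data have Kullback--Leibler divergence $c^2\|Z\|_{L^2}^2/(2\sigma^2)$. For small $c$ their total variation distance is at most $1/3$. The angles of the two solutions differ by $\frac12\lambda t^2\partial_{I_1}\nabla h_0(I)+O(\lambda^2t^3)$, where $\lambda=cK^{-1/2}$. By \eqref{eq:twist}, the first term has length one at a time of order $K^{1/4}$, and the solutions are then more than $2c_0$ apart. The two events of success are therefore disjoint, so their probabilities under the respective laws add up to at most $4/3$.
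\end{proof}

In all our cases $T_K/K^{1/4}\to\infty$. An unknown function in the Hamiltonian thus costs less prediction time than one unknown nonconservative coefficient.

\section{Examples}

\subsubsection*{Example 1: Single pendulum}

Let $H_0=p^2/2+g(1-\cos q)$, the first test problem of \cite{WQX}. The period of libration has positive derivative with respect to the energy, so \eqref{eq:twist} holds on every compact band of librations. The optimal horizon near $H_0$ is of order $\sqrt{K/\log K}$ in case (A), and $K^{(s-1)/(2s-1)}$ in case (S).

\subsubsection*{Example 2: Two weakly coupled pendulums}

Let $H_0$ be the sum of two such Hamiltonians, and let $H-H_0$ be a small unknown coupling. Here $d=2$, and \eqref{eq:twist} holds because $\nabla^2h_0$ is diagonal and definite. For analytic couplings the horizon is of order $\sqrt K/\log^2K$. For $C^7$ couplings it is of order $K^{11/30}$, and it is attained with degree $n\asymp K^{1/15}$.

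\section{Conclusion}

We found the minimax prediction horizon for nearly integrable Hamiltonian systems observed with noise, and showed that least squares in a space of polynomial gradients attains it. The analysis assumes exact and independent states, and the choice of degree uses the smoothness class. We do not claim that the condition $s>3d$ is necessary. Lower smoothness and noise in the states are not treated here.

\appendix

\section{Normal Forms and Small Divisors}\label{app:nf}

Lemmas \ref{lem:step} and \ref{lem:kam} follow Arnold's iteration \cite{Arn}, combined with Moser's idea of analytic approximation; compare \cite{Pos,Bou,Kou}. We prove them because we need the first-order change in the frequency of a given initial state. Lemma \ref{lem:sd} contains the estimates that determine the rate.

In case (S), fix $\nu\in(d,s/3)$. In case (A), put $\nu=d+1$ and $s=(d+5)\nu$, and note that $\|H-H_0\|_{C^s}\le C\varepsilon$. Let $\kappa=(\nu-d)/(d+2)$ and $\beta=9s$.

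\subsection{One step}

For a large number $m$, put $r=m^{-\nu}$ and $M=m^{1+\kappa}$. We call $(m\theta,I/r)$ the \emph{scaled variables}. A vector $\omega\in\R^d$ is \emph{$m$-nonresonant} if
\[
|k\cdot\omega|\ge m^{1-\nu+2\kappa}\qquad\text{for all }k\in\mathbb Z^d\text{ with }0<|k|\le2M .
\]
Within a bounded set, the other vectors have measure at most
\begin{equation}\label{eq:res}
Cm^{1-\nu+2\kappa}\sum_{0<|k|\le2M}|k|^{-1}\le Cm^{-\kappa}\log m .
\end{equation}
We use an observation of R\"ussmann \cite{Rus}. If $|k\cdot\omega|\ge\delta$ for $0<|k|\le2M'$, then the numbers $k\cdot\omega$ with $|k|\le M'$ are $\delta$-separated, and so
\begin{equation}\label{eq:rus}
\sum_{0<|k|\le M'}|k\cdot\omega|^{-2}\le4\delta^{-2}.
\end{equation}

For a compact set $G\subset\R^d$ and $F=\sum_kF_k(I)e^{\mathrm ik\cdot\theta}$, define
\begin{align*}
\D_\lambda=\D_\lambda(G,m)&=\{|\operatorname{Im}\theta|<\lambda/m\}\times\{I\in\mathbb C^d:\dist(I,G)<\lambda r\},\\
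\|F\|_{q,\lambda}&=\sup_{\dist(I,G)<\lambda r}\big\|\big(F_k(I)e^{\lambda|k|/m}\big)_k\big\|_{\ell^q},\qquad q=1,2.
\end{align*}
For fixed $\lambda<\lambda'$, the inequalities of Cauchy--Schwarz and Young give
\[
\sup_{\D_\lambda}|F|\le\|F\|_{1,\lambda}\le Cm^{d/2}\|F\|_{2,\lambda'},\qquad \|FF'\|_{2,\lambda}\le\|F\|_{2,\lambda}\|F'\|_{1,\lambda}.
\]
A derivative in the scaled variables costs a factor $C/(\lambda'-\lambda)$ in passing from $\lambda'$ to $\lambda$. Parseval's identity on finitely many shifted tori gives
\begin{equation}\label{eq:pars}
\|F\|_{2,1}^2\le C\sup_{|y|<2/m,\ \dist(I,G)<r}\ \int_{\T^d}|F(\theta+\mathrm iy,I)|^2\,d\theta .
\end{equation}
Given $h=h(I)$, the \emph{frequency response} to a perturbation $F$ is
\begin{equation}\label{eq:L}
LF(\theta,I)=\nabla F_0(I)+\nabla^2h(I)\sum_{0<|k|\le M}\frac{k\,F_k(I)}{k\cdot\nabla h(I)}\,e^{\mathrm ik\cdot\theta}.
\end{equation}

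\begin{lemma}\label{lem:step}
Let $h(I)$ and $F$ be holomorphic on $\D_1$ and real at real points. Suppose that $|\nabla^2h|\le C_0$, that $\nabla h(I)$ is $m$-nonresonant for $I\in G$, and that
\[
\|F\|_{2,1}\le\mu,\qquad m^{-\beta}\le\mu\le m^{1/2-3\nu}.
\]
If $m$ is large in terms of $d,s,\nu,C_0$, there are a smooth symplectic diffeomorphism $\Phi$ of $\T^d\times\R^d$ and a smooth function $g(I)$ with the following properties.
\begin{itemize}
\item[\textup{(i)}] Where $\dist(I,G)\ge r$, we have $\Phi=\mathrm{id}$ and $g=0$. Both extend holomorphically to $\D_{1/4}$, and there $|(h+F)\circ\Phi-h-g|\le m^{-4\beta}$.
\item[\textup{(ii)}] In the scaled variables, the $C^{d+2}$ norms of $\Phi-\mathrm{id}$ and $g$ are $O(\mu m^{2\nu})$ and $O(\mu)$, respectively, both on $\T^d\times\R^d$ and on $\D_{1/4}$.
\item[\textup{(iii)}] Let $z=(\theta,I)\in\D_{1/8}$ be real, $(\theta_+,I_+)=\Phi^{-1}(z)$, and $\omega_+=\nabla(h+g)(I_+)$. Then
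\[
\omega_+=\nabla h(I)+LF(z)+O(\mu^2m^{3\nu}),\qquad |LF(z)|\le Cm^\nu\|F\|_{2,1}.
\]
For $0\le t\le m^\beta$, the orbit of $h+F$ that starts at $z$ equals $z+(t\omega_+,0)+O(\mu m^{2\nu-1})$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\vartheta=\mu m^{2\nu}\le m^{-1/2}$. If $I'\in G$, $|I-I'|<r$ and $0<|k|\le M$, then $k\cdot\nabla h(I)$ differs from $k\cdot\nabla h(I')$ by $O(Mr)=O(m^{1-\nu+\kappa})$. It is therefore at least half as large in modulus. By \eqref{eq:rus} and Cauchy--Schwarz,
\[
\chi=\sum_{0<|k|\le M}\frac{F_k}{\mathrm ik\cdot\nabla h}\,e^{\mathrm ik\cdot\theta}\qquad\text{satisfies}\qquad\|\chi\|_{1,1}\le m^{\nu-1}\|F\|_{2,1}.
\]
Since $LF=\nabla F_0+\nabla^2h\,\nabla_\theta\chi$, the bound on $LF$ follows.

Let $X=\nabla_I\chi\cdot\nabla_\theta-\nabla_\theta\chi\cdot\nabla_I$. Then $Xh=-F^\flat$, where $F^\flat$ is the part of $F$ with $0<|k|\le M$. Fix a small $a>0$. In the scaled variables, the coefficients of $X$ are $O(\vartheta)$ in the norm $\|\cdot\|_{1,1-a}$. Dividing a further loss $a$ into $l$ equal parts, we get $\|X^lF\|_{2,1-2a}/l!\le(C\vartheta)^l\|F\|_{2,1}$, and likewise for $F^\flat$. The time-one map of $\chi$ transforms $h+F$ into $h+F_0+F^{(1)}$, where
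\[
F^{(1)}=\sum_{|k|>M}F_ke^{\mathrm ik\cdot\theta}+\sum_{l\ge1}\Big(\frac{X^lF}{l!}-\frac{X^lF^\flat}{(l+1)!}\Big).
\]
Thus $\|F^{(1)}\|_{2,1-2a}\le(e^{-am^\kappa}+C\vartheta)\|F\|_{2,1}\le C\vartheta\mu$.

The new frequency map differs from $\nabla h$ by $O(\mu/r)=o(r)$, so the bounds on the divisors persist and the step can be repeated. The $l$-th remainder satisfies $F^{(l)}=O(\vartheta^l\mu)$, and the scaled vector field of its generator $\chi^{(l)}$ is $O(\vartheta^{l+1})$. We perform $\lceil8\beta+d+1\rceil$ steps, with $a$ so small that the total loss of domain is less than $1/4$. The last remainder is then at most $m^{-4\beta}$ on $\D_{3/4}$.

Let $\psi(I)$ be a cutoff equal to $1$ within $r/2$ of $G$ and to $0$ beyond $2r/3$, with bounded scaled derivatives. Let $\Phi$ be the composition of the time-one maps of $\psi\chi,\psi\chi^{(1)},\dots$, and let $g=\psi\,(F_0+F_0^{(1)}+\cdots)$. The scaled displacements are $O(\vartheta)$, so the cutoff does not affect real orbits starting in $\D_{1/3}$, and the complex flows exist there. This proves (i) and (ii).

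For (iii), we have $I_+=I+\nabla_\theta\chi(z)+O(r\vartheta^2)$ and $|I_+-I|=O(r\vartheta)$. Cauchy's estimates give $\nabla^3h=O(1/r)$, $\nabla^2g=O(\vartheta)$ and $\nabla(g-F_0)=O(r\vartheta^2)$ near $I$. Taylor's formula yields the expansion of $\omega_+$, since $r\vartheta^2=\mu^2m^{3\nu}$. In the new variables, the remainder has gradient $O(m^{\nu-4\beta})$ on $\D_{1/5}$. Up to time $m^\beta$ the action therefore moves by $O(m^{\nu-3\beta})=o(r)$, and the angle differs from $\theta_++t\omega_+$ by $O(m^{\nu-2\beta})=O(\mu)$. Finally, $|\Phi-\mathrm{id}|=O(\vartheta/m)$ in the original variables.
\end{proof}

\subsection{Iteration}

Let $m_j=16^jm_0$, where $m_0$ is a large integer, and let $r_j=m_j^{-\nu}$. Put $q_0=0$. For $j\ge1$, let $q_j\in\P_{m_j}$ approximate $H-H_0$ uniformly with error $O(\varepsilon m_j^{-s})$. In case (A) we take the Chebyshev truncation. Put
\[
H_j=H_0+q_j,\qquad p_j=q_{j+1}-q_j\in\P_{m_{j+1}}.
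\]
If $\varepsilon$ is small in terms of $m_0$, then $\|p_j\|_{L^\infty}\le m_j^{-s}$ for all $j\ge0$.

Starting from $G_0=B$, $\Psi_0=\Xi$ and $h_0$, define $\omega_j=\nabla h_j$ and
\[
G_{j+1}=\{I\in G_j:\omega_j(I)\text{ is $m_j$-nonresonant}\},\qquad\Psi_{j+1}=\Psi_j\circ\Phi_j,\qquad h_{j+1}=h_j+g_j .
\]
Here $\Phi_j$ and $g_j$ come from Lemma \ref{lem:step} with $m=m_j$, $G=G_{j+1}$, $h=h_j$ and $F=H_{j+1}\circ\Psi_j-h_j$. We write $z_j=(\theta_j,I_j)=\Psi_j^{-1}(\u_0)$.

\begin{lemma}\label{lem:kam}
Given $\eta$, there are $m_0$ and $\varepsilon_0$ such that for $\varepsilon\le\varepsilon_0$ the construction is possible for all $j$, with $\mu=Cm_j^{-s}$. The following statements hold uniformly in $j$.
\begin{itemize}
\item[\textup{(a)}] $\Psi_j$ maps $\T^d\times B'$ symplectically onto $U'$ and is Lipschitz. The map $\omega_j$ is bi-Lipschitz on $B'$.
\item[\textup{(b)}] $\Psi_j$ and $h_j$ are holomorphic on $\D_2(G_j,m_j)$. There, $|D\Psi_j|+|\nabla^2h_j|\le C$ and $|H_j\circ\Psi_j-h_j|\le m_j^{-3\beta}$.
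\item[\textup{(c)}] For $1\le|\alpha|\le d+2$, we have $|\partial_\theta^\alpha\Psi_j|\le Cm_j^{|\alpha|-1}$ on $\T^d\times B'$. In case \textup{(A)}, even $|\partial_\theta^\alpha\Psi_j|\le C$.
\item[\textup{(d)}] $I_j\in B''$, the law of $z_j$ has a bounded density, and $\Prob\{I_j\notin G_{j+1}\}\le\eta/8$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume (a) and (b) up to index $j$, with constants twice as large as those for $\Xi$ and $h_0$. Then $\Psi_j(\D_2(G_j,m_j))$ lies within $C/m_j$ of $U'$. Since $F=p_j\circ\Psi_j+(H_j\circ\Psi_j-h_j)$, Lemma \ref{lem:star} and \eqref{eq:pars} give $\|F\|_{2,1}\le Cm_j^{-s}$. As $s>3\nu$, Lemma \ref{lem:step} applies. In the original variables it gives
\[
|D\Phi_j-\mathbf I|+|\nabla^2g_j|\le Cm_j^{3\nu-1-s}\le m_j^{-1/2}
\]
on the real and the complex domains. These bounds have a small sum when $m_0$ is large, so the constants stay within the factor two. Also $\D_2(G_{j+1},m_{j+1})\subset\D_{1/8}(G_{j+1},m_j)$ and $m_j^{-4\beta}\le m_{j+1}^{-3\beta}$, and $\Phi_j$ is the identity near the boundary of $\T^d\times B'$. This proves (a) and (b).

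Let $S_j(\Psi)$ be the sum of the real sup norms of the derivatives of $\Psi$ of orders $1,\dots,d+2$, taken in the scaled variables of level $j$. The chain rule and Lemma \ref{lem:step}(ii) give $S_j(\Psi_{j+1})\le(1+Cm_j^{-1/2})S_j(\Psi_j)$. Since $S_{j+1}\le S_j/16$ and $S_0(\Xi)\le C/m_0$, we obtain $S_j(\Psi_j)\le C/m_j$. In case (A), the unscaled $C^{d+2}$ norm of $\Phi_j-\mathrm{id}$ is $O(m_j^{(d+4)\nu-s})$, which is summable. This proves (c).

The map $\Xi^{-1}\circ\Psi_j$ preserves volume and moves actions by at most $r_0$. By (a) and \eqref{eq:res}, $|B\setminus G_{j+1}|\le C\sum_im_i^{-\kappa}\log m_i$. Both quantities tend to zero as $m_0\to\infty$, which gives (d).
\end{proof}

\subsection{The size of the frequency response}

For $n\ge1$ and $0<\gamma<1$, put $w_k=1+|k|/n$ and
\[
\Omega(n,\gamma)=\{\omega\in\R^d:|k\cdot\omega|\ge\gamma n^{1-d}w_k^{-d}\text{ for all }k\ne0\}.
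\]
Within a bounded set, the complement has measure $O(\gamma)$, uniformly in $n$. For $d\ge2$ this follows from $\sum_{k\ne0}|k|^{-1}w_k^{-d}\le Cn^{d-1}$. For $d=1$, the set contains $\{|\omega|\ge\gamma\}$.

For $\omega\in\Omega(n,\gamma)$, apply \eqref{eq:rus} with $M'=2^in$ and sum over $i\ge0$. This gives
\[
\sum_{k\ne0}w_k^{-2d-2}|k\cdot\omega|^{-2}\le C\gamma^{-2}n^{2d-2}.
\]
By Cauchy--Schwarz, whenever $\nabla h(I)\in\Omega(n,\gamma)$ and whatever the value of $M$,
\begin{equation}\label{eq:point}
|LF(\theta,I)|\le\frac{Cn^{d-1}}\gamma\Big(\|\nabla_IF(\cdot,I)\|_{L^2(\T^d)}+\sum_{1\le|\alpha|\le d+2}n^{1-|\alpha|}\|\partial_\theta^\alpha F(\cdot,I)\|_{L^2(\T^d)}\Big).
\end{equation}
Let $L_j$ be the operator \eqref{eq:L} for $h_j$ and $m_j$, and put $\ell_jp=L_j(p\circ\Psi_j)$.

\begin{lemma}\label{lem:sd}
Let $n$ be any large integer, with $n\ge m_j$ in case \textup{(S)}. Let $E=\{I\in B'':\omega_j(I)\in\Omega(n,\gamma)\}$. For all $p\in\P_n$,
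\begin{align}
\int_{\T^d\times E}|\ell_jp|^2&\le C\gamma^{-1}n^{d+1}\|p\|_{L^2}^2,\label{eq:bias}\\
\sup_{\T^d\times E}|\ell_jp|^2&\le C\gamma^{-2}n^{3d-2}\|\nabla p\|_{L^2}^2,\label{eq:noise}
\end{align}
where $C$ does not depend on $j$, $n$ or $\gamma$.
\end{lemma}

\begin{proof}
Put $F=p\circ\Psi_j$. By Lemma \ref{lem:kam}(a),(c), the chain rule and Cauchy's estimates,
\begin{equation}\label{eq:chain}
|\nabla_IF|+\sum_{1\le|\alpha|\le d+2}n^{1-|\alpha|}|\partial_\theta^\alpha F|\le C\,(\nabla p)^*\circ\Psi_j .
\end{equation}
Since $\Psi_j$ is Lipschitz, after enlarging $\Lambda$ we may evaluate the right side at any $(\theta,I')$ with $|I'-I|\le1/n$. Square, integrate in $\theta$, and average over these $I'$. As $\Psi_j$ preserves volume, Lemma \ref{lem:star} bounds the bracket in \eqref{eq:point} by $Cn^{d/2}\|\nabla p\|_{L^2}$. This proves \eqref{eq:noise}.

With a larger $\Lambda$, the right side of \eqref{eq:chain} is also at most $Cn\,p^*\circ\Psi_j$. Integration over $\T^d\times B'$ gives
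\begin{equation}\label{eq:sums}
\sum_kw_k^{2d+2}\|F_k\|_{L^2(B')}^2\le C\|p\|_{L^2}^2,\qquad\sum_k\|\nabla F_k\|_{L^2(B')}^2\le Cn^2\|p\|_{L^2}^2 .
\end{equation}
Let $\zeta$ be a cutoff equal to $1$ on $B''$ and supported in the interior of $B'$. Put $a_k=(\zeta F_k)\circ\omega_j^{-1}$, extended by zero to $\R^d$. Since $\omega_j$ is bi-Lipschitz, \eqref{eq:sums} holds for the $a_k$ as well.

On $\Omega(n,\gamma)$ we have $|k\cdot\omega|/|k|\ge\delta_k:=\gamma n^{-d}w_k^{-d-1}$. On each line parallel to $k$ we have $\sup|a_k|^2\le2\int|a_k||\nabla a_k|$. Integrating first along these lines, we find
\[
\int_{\Omega(n,\gamma)}\frac{|k|^2|a_k(\omega)|^2}{|k\cdot\omega|^2}\,d\omega\le\frac4{\delta_k}\|a_k\|_{L^2(\R^d)}\|\nabla a_k\|_{L^2(\R^d)} .
\]
By Cauchy--Schwarz and \eqref{eq:sums}, the sum over $k\ne0$ is at most $C\gamma^{-1}n^{d+1}\|p\|_{L^2}^2$. The term $\nabla F_0$ contributes at most $Cn^2\|p\|_{L^2}^2$. Parseval's identity in $\theta$ now gives \eqref{eq:bias}.
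\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We compare both $H$ and $\tH$ with one of the approximations $H_j$. Its coordinates do not depend on the data, which allows us to use \eqref{eq:var}.

\begin{proof}
Take $m_0$ and $\varepsilon_0$ from Lemma \ref{lem:kam}. Choose $j_0$ so that $m=m_{j_0}$ satisfies $m\le n<16m$ in case (S), and $m\le K^{1/(4s)}<16m$ in case (A). Write $\Psi,h,\ell$ and $z=(\theta,I)$ for $\Psi_{j_0},h_{j_0},\ell_{j_0}$ and $z_{j_0}$. Put $\mu=K^{-1/2}n^{d-1}\log n$. For large $K$ we have $m^\beta\ge K^2$, $m^\nu\le\sqrt K$, and
\begin{equation}\label{eq:mu}
m^{-\beta}\le\mu\le m^{1/2-3\nu},\qquad\mu^2m^{3\nu}\le T_K^{-1},\qquad\mu m^{2\nu-1}\le T_K^{-1/4}.
\end{equation}
In case (S) this follows from $\mu\asymp n^{1/2-s}\log n$, $T_K\asymp n^{s-(d+1)/2}$ and $3\nu<s$. In case (A) it follows from $m^{3\nu}\le K^{1/4}$. Below, $\gamma$ is a small number to be chosen last. The constants in the probabilities $O(\gamma)$ do not depend on it.

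\medskip\noindent\emph{Step 1: the true trajectory.}
For $j_1\ge j_0$, the function $H\circ\Psi_{j_1}-h_{j_1}$ has gradient at most
\[
\varrho=C\big(m_{j_1}^{\nu-3\beta}+\|H-H_{j_1}\|_{C^1(U')}\big)
\]
on the real part of $\D_1(G_{j_1},m_{j_1})$. We choose $j_1$ so that $\varrho K^3\le r_{j_1}$. In case (A) we take $j_1=j_0$, which suffices because $H-H_{j_0}=O(e^{-cm})$. In case (S), Lemma \ref{lem:star} applied to $H-H_{j_1}=\sum_{j\ge j_1}p_j$ gives $\varrho=O(m_{j_1}^{1-s})$, so any sufficiently large $j_1$ will do.

Outside an event of probability $\eta/4$, we have $I\in G_{j_0+1}$ and $I_{j_1}\in G_{j_1+1}$. Assume this, and put $\omega=\omega_{j_1}(I_{j_1})$. For $t\le K$, the action in the coordinates $\Psi_{j_1}$ moves by at most $\varrho K<r_{j_1}$, and the angle differs from $\theta_{j_1}+t\omega$ by $O(\varrho K^2)=O(1/K)$. The map $\Psi^{-1}\circ\Psi_{j_1}$ is the identity in case (A), and is within $O(m^{2\nu-1-s})$ of the identity in case (S). Hence
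\begin{equation}\label{eq:true}
\u(t)=\Psi\big(z+(t\omega,0)\big)+O(T_K^{-1/4}),\qquad0\le t\le K.
\end{equation}

We claim that outside a further event of probability $O(\gamma)$,
\begin{equation}\label{eq:freq1}
|\omega-\nabla h(I)|\le C\gamma^{-1}T_K^{-1}.
\end{equation}
In case (A) the left side vanishes. In case (S), let $j_0\le j<j_1$. Then $|I_j-I_{j_1}|\le C\sum_{i\ge j}r_im_i^{-1/2}<r_j/8$, so $z_j\in\D_{1/8}(G_{j+1},m_j)$. Lemmas \ref{lem:step}(iii) and \ref{lem:kam}(b) give
\[
\omega_{j+1}(I_{j+1})-\omega_j(I_j)=\ell_jp_j(z_j)+O(m_j^{3\nu-2s}).
\]
Put $\gamma_j=2^{j_0-j}\gamma$. We apply \eqref{eq:bias} with degree $m_{j+1}$, together with Lemma \ref{lem:kam}(d) and Markov's inequality. Outside an event of probability $O(\gamma_j)$, this yields $\omega_j(I_j)\in\Omega(m_{j+1},\gamma_j)$ and
\[
|\ell_jp_j(z_j)|\le\gamma_j^{-1}m_j^{(d+1)/2-s}.
\]
Both the probabilities and the bounds decrease geometrically in $j$. Summation gives \eqref{eq:freq1}.

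\medskip\noindent\emph{Step 2: the reconstructed trajectory.}
There is a polynomial $P\in\P_n$, independent of the data, such that $P-H_{j_0}=O(1/K)$ on a fixed complex neighborhood of $\overline D$. In case (S), add $q_{j_0}$ to the Chebyshev truncation of $H_0$. In case (A), take the truncation of $H$. Put $b=\Pi H-P$. By Lemma \ref{lem:ls} and the accuracy of $q_{j_0}$, we have $\|b\|_{L^2}\le CK^{-1/2}n^{d-3/2}$. Now
\[
F:=\tH\circ\Psi-h=(b+e)\circ\Psi+R,\qquad\|R\|_{2,1}=O(1/K),
\]
where the norms refer to the one-point set $G=\{I\}$.

By \eqref{eq:pars}, Lemma \ref{lem:kam}(b) and $n<16m$,
\[
\|(b+e)\circ\Psi\|_{2,1}^2\le C\int_{\T^d}(b+e)^*(\Psi(\theta',I))^2\,d\theta' .
\]
By Lemmas \ref{lem:star} and \ref{lem:kam}(d), the expectation of the right side over $\u_0$ is at most $C\|b+e\|_{L^2}^2$. By \eqref{eq:var}, the expectation of the latter on $\mathcal E$ is $O(\mu^2/\log n)$. Hence $\|F\|_{2,1}\le\mu$ outside an event of probability $o(1)$. Lemma \ref{lem:step} and \eqref{eq:mu} then give, for $0\le t\le K$,
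\begin{equation}\label{eq:learned}
\widetilde\u(t)=\Psi\big(z+(t\widetilde\omega,0)\big)+O(T_K^{-1/4}),\qquad
\widetilde\omega=\nabla h(I)+\ell b(z)+\ell e(z)+O(T_K^{-1}).
\end{equation}
Here we used $|L_{j_0}R(z)|\le Cm^\nu/K\le C/T_K$.

Let $\mathcal F$ be the event $\nabla h(I)\in\Omega(n,\gamma)$. Its complement has probability $O(\gamma)$. By \eqref{eq:bias},
\[
\E\big(|\ell b(z)|^21_{\mathcal F}\big)\le C\gamma^{-1}n^{d+1}\,\frac{n^{2d-3}}K=C\gamma^{-1}T_K^{-2}.
\]
The point $z$ is independent of the data. Conditioning on it and using \eqref{eq:var} and \eqref{eq:noise}, we get
\[
\E\big(|\ell e(z)|^21_{\mathcal E\cap\mathcal F}\big)\le C\gamma^{-2}\,\frac{n^{3d-2}}K=C\gamma^{-2}T_K^{-2}.
\]
Thus $|\widetilde\omega-\nabla h(I)|\le C\gamma^{-3/2}T_K^{-1}$ outside an event of probability $O(\gamma)+o(1)$.

\medskip\noindent\emph{Step 3: comparison.}
Choose $\gamma$ so that the excluded events have total probability at most $\eta$ for large $K$. On the remaining event, $|\widetilde\omega-\omega|\le C/T_K$. Since $\Psi$ is Lipschitz, \eqref{eq:true} and \eqref{eq:learned} give the theorem.
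\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The Hamiltonian must be chosen before the initial state is drawn. We therefore put a prior on a large family of Hamiltonians, and translate it in a direction that depends on $\u_0$. The use of a smooth prior is borrowed from the van Trees method \cite{GL}. In this appendix $z=(\theta^0,I^0)=\Xi^{-1}(\u_0)$, $\omega=\nabla h_0(I^0)$ and $\ell f=L(f\circ\Xi)(z)$. The operator $L$ is formed with $h_0$ and a scale $m$ specified below.

\subsection{Reduction}

We shall construct a family $f_\xi$, linear in $\xi\in\R^{N'}$, with three properties. Here $\mathcal Q=[-1,1]^{N'}$, and $\u_\xi$ is the trajectory of $H_0+f_\xi$.
\begin{itemize}
\item[(L1)] $H_0+f_\xi\in\mathcal H_\varepsilon$ for $\xi\in\mathcal Q$.
\item[(L2)] $K\|\nabla f_v\|_{L^2}^2\le C|v|^2$ for $v\in\R^{N'}$.
\item[(L3)] For $\u_0$ outside a set of probability $\eta/2$, there is $v$ with $|v|\le1$ and $|\ell f_v|\ge c_1/T_K$. Uniformly in such $\u_0$, in $\xi\in\mathcal Q$ and in $0\le t\le K$,
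\[
\u_\xi(t)=\Xi\big(z+t(\omega+\ell f_\xi,0)\big)+o\big(t/T_K+T_K^{-1/4}\big).
\]
\end{itemize}

We first show that these imply the theorem. Fix $\u_0$ and $v$ as in (L3). Let $q=\lceil4/\eta\rceil$, let $\delta>0$ be small, and put $\rho=\min\{1,\delta c_1T/T_K\}$. Say that the predictor \emph{succeeds at $\xi$} if $\xi\in\mathcal Q$ and $|\widehat\u(t)-\u_\xi(t)|<c_0\rho$ for all $t\le\min\{T,K\}$.

Suppose that two of the points $\xi+i\delta v$, $0\le i<q$, lie in $\mathcal Q$. Their values of $\ell f$ differ by a vector $\Delta$ with $|\Delta|\ge\delta c_1/T_K$. Let $t=\min\{T,1/|\Delta|\}$, which is at most $K$ for large $K$. At this time the angles in (L3) are at distance $t|\Delta|\ge\rho$. The error term is $o(t|\Delta|)$, because $T\ge T_K^{3/4}$. The two trajectories are therefore more than $2c_0\rho$ apart. So for given data the predictor succeeds at no more than one of the $q$ points.

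Draw $\xi$ from the density $\prod_l\cos^2(\pi\xi_l/2)$ on $\mathcal Q$, and let $Y$ be data generated by $H_0+f_\xi$. The square root of this density, extended by zero, has derivative of $L^2$ norm $\pi|w|/2$ in the direction $w$. Hence translation by $w$ changes the prior by $O(|w|)$ in total variation. The laws of the data for $\xi$ and $\xi-w$ have Kullback--Leibler divergence $K\|\nabla f_w\|_{L^2}^2/(2\sigma^2)$. By (L2) and Pinsker's inequality, they too are $O(|w|)$ apart. Thus the laws of $(\xi+w,Y)$ and $(\xi,Y)$ are within $C|w|$ in total variation.

Taking $w=i\delta v$ and summing over $i$, we obtain
\[
q\,\Prob\{\text{success at }\xi\mid\u_0\}\le1+Cq^2\delta .
\]
For small $\delta$ the conditional probability is at most $\eta/2$. After averaging over $\u_0$, the probability of success is at most $\eta$. The same bound then holds for some fixed $\xi\in\mathcal Q$. This is the theorem, with $c=c_0c_1\delta$.

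\subsection{A nearly resonant mode}

Let $\gamma$ be small and $\bar n$ large. Suppose $d\ge2$. There are at least $c\bar n^d$ vectors $k$ with $|k|\le\bar n/2$, and the numbers $k\cdot\omega$ lie in an interval of length $C\bar n$. By the pigeonhole principle, some $k$ with $0<|k|\le\bar n$ satisfies $|k\cdot\omega|\le C\bar n^{1-d}$. The frequencies for which such a $k$ has $|k|<\gamma\bar n$ form a set of measure at most $C\bar n^{1-d}\sum_{0<|k|<\gamma\bar n}|k|^{-1}=O(\gamma)$. So outside an event of probability $O(\gamma)$,
\begin{equation}\label{eq:dir}
\omega\in\Omega(\bar n,\gamma),\qquad\gamma\bar n\le|k|\le\bar n,\qquad|k\cdot\omega|\le C\bar n^{1-d}.
\end{equation}
Put $\varphi=\cos(k\cdot(\theta-\theta^0))$. If $M\ge\bar n$, then $L\varphi(z)=\nabla^2h_0(I^0)k/(k\cdot\omega)$.

For $d=1$, we require only $\omega\in\Omega(\bar n,\gamma)$ and put $\varphi=\bar n(I-I^0)$, so that $L\varphi(z)=\bar n$. In view of \eqref{eq:twist}, in every dimension
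\begin{equation}\label{eq:mode}
|L\varphi(z)|\ge c\gamma\bar n^d .
\end{equation}
Below we also assume that $\omega$ is $m$-nonresonant. By \eqref{eq:res}, this excludes probability $o(1)$. We first choose $\gamma$ so that all the exclusions have total probability at most $\eta/2$. We then choose an integer $\Gamma$, large in terms of $\gamma$.

\subsection{The family in case (S)}

Take $m=\bar n=n$. Cover $B$ by cubes $Q$ of a grid of side $1/n$, with centers $I_Q$. Let $\zeta_Q$ be a rescaled cutoff, supported in $Q$ and equal to $1$ on the concentric cube of side $(1-\gamma)/n$. For a small constant $a>0$, define
\[
f_\xi\circ\Xi=an^{-s}\sum_Q\zeta_Q(I)F_{Q,\xi},
\]
and extend $f_\xi$ by zero outside $U'$. For $d=1$, put $F_{Q,\xi}=\xi_Q\,n(I-I_Q)$.

For $d\ge2$, write $\omega^Q=\nabla h_0(I_Q)$ and keep only the cubes with $|\omega^Q_d|\ge\gamma$. On $\T^d$ we use the volume-preserving coordinates
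\[
\theta_d\in[0,2\pi),\qquad y_i=\theta_i-\theta_d\,\omega^Q_i/\omega^Q_d\in\T\quad(i<d).
\]
Divide the range of $\theta_d$ into $\Gamma$ equal parts, and that of each $y_i$ into $\Gamma n$ equal parts. This cuts $\T^d$ into $W=\Gamma^dn^{d-1}$ tubes of equal volume. We assign one coordinate of $\xi$ to each tube of each cube. Let $S_{Q,\xi}(\theta)$ be the step function with these values, and put $F_{Q,\xi}=V*S_{Q,\xi}$. Here $V$ is the tensor de la Vall\'ee Poussin kernel. It is bounded in $L^1$, has degree less than $2n$ in each variable, and reproduces the modes with $|k|\le n$.

For $\xi\in\mathcal Q$, Bernstein's inequality shows that the derivatives of order $l$ of $\zeta_QF_{Q,\xi}$ are $O(n^l)$. These functions have disjoint supports, so $\|f_\xi\|_{C^s}\le Ca$. This gives (L1) for small $a$. Similarly, with $W=1$ for $d=1$,
\[
\|\nabla f_v\|_{L^2}^2\le Cn^{2-2s}n^{-d}W^{-1}|v|^2\le Cn^{3-2s-2d}|v|^2,
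\]
which is (L2).

Outside an event of probability $O(\gamma)$, the point $I^0$ lies in a retained cube $Q$, and $\zeta_Q=1$ within $r=n^{-\nu}$ of $I^0$. There, $f_\xi\circ\Xi$ coincides with the entire function $an^{-s}F_{Q,\xi}$. Lemma \ref{lem:step} applies with $G=\{I^0\}$ and $\mu=Cn^{-s}$. Since $\mu^2n^{3\nu}=o(1/T_K)$ and $\mu n^{2\nu-1}=o(T_K^{-1/4})$, it gives the expansion in (L3).

It remains to find $v$. For $d=1$, take the coordinate vector of $Q$, for which $\ell f_v=an^{1-s}\asymp1/T_K$. For $d\ge2$, \eqref{eq:dir} and $|\omega-\omega^Q|\le C/n$ give $|k\cdot\omega^Q|\le C$. Since
\[
k\cdot\theta=\sum_{i<d}k_iy_i+\theta_d\,\frac{k\cdot\omega^Q}{\omega^Q_d}\pmod{2\pi},
\]
the function $\varphi$ oscillates by at most $C/(\gamma\Gamma)$ on each tube. For each tube of $Q$, let the corresponding entry of $v$ be $W^{-1/2}$ times a value of $\varphi$ on that tube. Let the other entries be zero. Then $|v|\le1$. The function $W^{1/2}F_{Q,v}-\varphi=V*(W^{1/2}S_{Q,v}-\varphi)$ is a trigonometric polynomial of degree $O(n)$, bounded by $C/(\gamma\Gamma)$. By \eqref{eq:point} and \eqref{eq:mode}, for large $\Gamma$,
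\[
|\ell f_v|\ge an^{-s}W^{-1/2}\Big(c\gamma-\frac C{\gamma^2\Gamma}\Big)n^d\ge\frac{c_1}{T_K}.
\]

\subsection{The family in case (A)}

Take $m=K^{1/(4s)}$, $n'=\lfloor c_2\log K\rfloor$ and $\bar n=n'/\Gamma$. Let $\phi_l$ be a basis of the mean-zero polynomials in $\P_{n'}$ with orthonormal gradients, and put
\[
f_\xi=K^{-1/2}\sum_l\xi_l\phi_l .
\]
Then (L2) is immediate. By the Poincar\'e inequality and the polynomial inequalities of Section 2, for $\xi\in\mathcal Q$ we have $|f_\xi|\le K^{-1/2}e^{Cn'}$ on the complex neighborhood that defines the class. For small $c_2$ this is at most $K^{-2/5}$, which gives (L1). Lemma \ref{lem:step} applies with $G=\{I^0\}$ and $\mu=CK^{-2/5}$. Since $m^{3\nu}\le K^{1/4}$, we have $\mu^2m^{3\nu}=o(K^{-1/2})$ and $\mu m^{2\nu-1}=o(K^{-1/8})$. This gives the expansion in (L3).

Let $\zeta$ be a fixed bump function equal to $1$ near $0$. Define $w$ on $D$ by $w\circ\Xi=\zeta(\bar n(I-I^0))\,\varphi$, extended by zero. Then
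\[
\|w\|_{W^{l,\infty}}\le C\bar n^l,\qquad\|w\|_{W^{1,2}}\le C\bar n^{1-d/2},\qquad\ell w=L\varphi(z).
\]
By \eqref{eq:jackson}, the polynomial $p=\pi_{n'}w$ satisfies $\|\nabla p\|_{L^2}\le C\bar n^{1-d/2}$, and $\|w-p\|_{W^{l,\infty}}\le C\bar n^l/\Gamma$ for $l\le d+2$. By \eqref{eq:point} and \eqref{eq:mode},
\[
|\ell p|\ge\Big(c\gamma-\frac C{\gamma\Gamma}\Big)\bar n^d\ge\frac{c\gamma}2\,\bar n^d
\]
for large $\Gamma$. Let $v$ be the coefficient vector of $\nabla p/\|\nabla p\|_{L^2}$. Then $|v|=1$ and $|\ell f_v|\ge c\gamma K^{-1/2}\bar n^{3d/2-1}\ge c_1/T_K$. This establishes (L3) and finishes the proof of Theorem \ref{thm:lower}. \qed

\end{document}
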